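# Adaptation at Regeneration Times Samples Overlapping, Ill-Conditioned Mixtures in Polynomial Time From a Cold Start

Claude

*Autonomous unpublished manuscript*

An adaptive Markov chain Monte Carlo sampler should discover the shape of its target $\pi$, even when that shape differs from region to region. We give a sampler with no tuning parameters that does so in polynomial time. At each regeneration it restarts from a fixed density $\nu\le M\pi$ and acquires one new move, centered at the last state of the previous tour. Suppose that $\pi$ is a mixture of $K$ unknown components in $\mathbb R^m$. Each component is either log-concave or, after its own unknown affine map, has a smooth log-density and satisfies a Poincaré inequality. Suppose also that the components overlap, so that an ideal sampler drawing exactly from them has spectral gap $\Gamma>0$. Then total variation error $\varepsilon$ is reached with a number of density evaluations polynomial in $m$, $K$, $1/\Gamma$, $1/\varepsilon$, $\log M$, and any smoothness and Poincaré constants. The scales and orientations of the components do not otherwise enter. Examples include funnels and overlapping unions of convex bodies. The same argument bounds the mean squared error of the lazy Goodman–Weare ensemble sampler for bounded functions. The polynomials have high degree.

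KEY WORDS: Adaptive direction sampling; Affine invariance; Mixing rate; Nonconvex sampling; Poincaré inequality; Regeneration.

## 1. INTRODUCTION

Markov chain Monte Carlo (MCMC) estimates expectations under a density $\pi$ that can be evaluated up to a constant. Its efficiency depends on how well the proposed moves fit the shape of $\pi$. A log-concave target has essentially one shape, which can be learned in polynomial time and removed by a linear change of variables (Dyer, Frieze, and Kannan 1991; Lovász and Vempala 2007). Other targets have many. In a hierarchical model, a proposal suited to one value of a variance parameter may be useless at another. The sampler must then reach a region to learn its shape, and must know the shape to move through it.

Gilks, Roberts, and Sahu (1998) proposed to learn such features during the run. They showed that, under moment conditions, the kernel can be revised at every regeneration time without loss of consistency. Their theory does not say whether the revisions help. They also identified two obstacles in high dimensions: regenerations found by splitting become rare, and the alternative of adaptive direction sampling (Gilks, Roberts, and George 1994) may need too many replicas. Later work made adaptation easier to implement and to justify (Haario, Saksman, and Tamminen 2001; Brockwell and Kadane 2005; Roberts and Rosenthal 2007). We ask whether adaptation can learn many different local shapes in polynomial time.

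Existing polynomial bounds beyond log-concavity generally assume that the scaling is already under control. Ge, Lee, and Risteski (2018) treated translates of one strongly log-concave density, and Qin (2026) treated location and scale mixtures of smooth, strongly log-concave densities. Koehler, Lee, and Vuong (2024) started from draws of $\pi$, and Lee and Santana-Gijzen (2025) from a suitably placed point for each component. Both of these bounds involve Poincaré constants of the given local dynamics. For uniform distributions on nonconvex bodies, Vempala and Wibisono (2026) obtained a cost polynomial in a Poincaré constant and a volume growth rate, which is large for thin bodies. Their bound is linear in the warmness $M$ of the start, and they left the construction of a warm start open.

Here we consider targets made of polynomially many overlapping pieces, each well behaved in its own affine coordinates. We show that one simple sampler handles all such targets, at a cost polynomial in $\log M$. It is given no pieces, coordinates, derivatives, or draws from $\pi$. In particular, it samples an overlapping union of convex bodies from a single interior ball, at a cost polynomial in the *logarithm* of the ratio of outer to inner radius. We know of no published guarantee of this kind. Unlike several of the works above, we do not address the weighting of widely separated modes.

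The sampler adapts only at regenerations, which we force by restarting instead of detecting by splitting. Its move is the stretch move of Goodman and Weare (2010), a relative of the snooker move of Gilks et al. (1994). Building such moves from past states was proposed by ter Braak and Vrugt (2008). Our main tool is a new inequality: a distribution that is not in equilibrium on a piece loses relative entropy under moves centered at its own draws, however badly it is scaled.

Section 2 describes the sampler and states its guarantees. Section 3 presents the inequality and applies it to ensemble sampling. Section 4 gives examples, Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. REGENERATION AND REPLAY: AN ADAPTIVE SAMPLER

Throughout, $\pi$ is a probability density on $\mathbb R^m$. We can sample a density $\nu$ with $\nu\le M\pi$, where $M\ge e$ need not be known. A typical choice is the uniform density on a small ball. We write $\|\cdot\|_{\rm TV}$ for total variation distance and $\mathrm{KL}(\mu)$ for relative entropy with respect to $\pi$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

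### 2.1 The Stretch Move

Fix a center $y\in\mathbb R^m$. From state $x$, draw $r$ with density $(2r)^{-1/2}$ on $[1/2,2]$, propose $x'=y+r(x-y)$, and accept with probability
$$\min\{1,\ r^{m-1}\pi(x')/\pi(x)\}.$$
This is the Metropolis–Hastings rule for the involution $(x,r)\mapsto(x',1/r)$, whose Jacobian is $r^{m-2}$. The resulting kernel $S_y$ is therefore $\pi$-reversible. We use its lazy version $P_y=(I+S_y)/2$. A move costs at most one new density evaluation and $O(m)$ arithmetic operations.

### 2.2 Adaptation at Regeneration

For $n=0,1,2,\ldots$, tour $n$ proceeds as follows.

1. *Regenerate.* Draw $X$ from $\nu$, independently of the past.
2. *Replay.* Update $X$ by $P_{Z_0},\ldots,P_{Z_{n-1}}$ in that order, with fresh random numbers.
3. *Adapt.* Store the final state as $Z_n$.

Tours $0,\ldots,n$ cost $O(n^2)$ evaluations in total. Let $\mathcal F_n=\sigma(Z_0,\ldots,Z_{n-1})$, and let $\mu_n$ be the conditional law of $Z_n$ given $\mathcal F_n$. Then
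$$\mu_0=\nu,\qquad \mu_{n+1}=\mu_nP_{Z_n}.\tag{1}$$
Regeneration is what makes (1) true. The center $Z_n$ has the same conditional law as the state to which it will be applied, yet is conditionally independent of that state. Once the centers are stored, each further independent draw from $\mu_n$ costs $n$ moves.

### 2.3 Regular Covers

Write $T_{y,\xi}x=(1-\xi)x+\xi y$ for contraction toward $y$.

**Definition 1.** Let $B\ge m$. A probability density $\rho$ with finite covariance matrix $\Sigma$ is *$B$-regular* if the following hold.

a. For every Lipschitz function $\psi$, $\operatorname{var}_\rho\psi\le B\,\mathbb E_\rho[\nabla\psi^{\mathsf T}\Sigma\nabla\psi]$.

b. For every $u\ge1$ there is a convex set $G_u$ of $\rho$-probability at least $1-e^{-u}$ such that
$$(1-\xi)^m\rho(T_{y,\xi}x)\ge e^{-Bu^2\xi}\rho(x)\qquad(x,y\in G_u,\ 0\le\xi\le\tfrac12).$$

Both conditions are unchanged by invertible affine maps. Section 4.1 shows that every log-concave density is $Cm$-regular, and also treats smooth densities with a Poincaré inequality.

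**Definition 2.** A *$B$-regular cover* of $\pi$ consists of $B$-regular densities $\rho_1,\ldots,\rho_K$ and positive weights $w_j$ with $\sum_jw_j\rho_j\le\pi$ almost everywhere. Its *gap* is the largest $\Gamma\in[0,1]$ such that, for all bounded $\psi$,
$$\Gamma\operatorname{var}_\pi\psi\le\sum_{j=1}^Kw_j\operatorname{var}_{\rho_j}\psi.\tag{2}$$

To interpret $\Gamma$, consider an ideal sampler that knows the cover. At $x$, it regenerates from $\rho_j$ with probability $w_j\rho_j(x)/\pi(x)$, and with the remaining probability stays put. Its Dirichlet form is the right side of (2), so $\Gamma$ is its spectral gap. If $\pi$ is itself regular, we may take $K=\Gamma=1$. The cover is used only in the analysis.

### 2.4 Theoretical Results

Consistency needs no cover, and no condition on the sequence of kernels.

**Theorem 1.** Suppose that $\pi$ is concentrated on a connected open set and is locally bounded away from zero there. Then $\|\mu_n-\pi\|_{\rm TV}\to0$ almost surely. For every $g\in L^2(\pi)$, $n^{-1}\sum_{t<n}g(Z_t)\to\mathbb E_\pi[g]$ almost surely.

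*Proof.* See the Appendix.

Our main result compares the adaptive sampler with the ideal one.

**Theorem 2.** Suppose that $\pi$ has a $B$-regular cover with $K$ pieces and gap $\Gamma$, and that $\nu\le M\pi$.

a. If $\Gamma>0$, then for every $n\ge1$,
$$\mathbb E\|\mu_n-\pi\|_{\rm TV}^4\le\frac{CKB^{12}\log^{25}(Mn)}{\Gamma^2n}.$$

b. If $\Gamma>0$, $w=\min_jw_j$, and $0<\varepsilon<1$, then $\mathbb E[\mathrm{KL}(\mu_n)]\le\varepsilon$ whenever
$$n\ge\frac{CB^{12}}{\Gamma^2w^2}\log^{26}\frac{MB}{\Gamma w\varepsilon}.$$

c. If $\pi=\sum_jw_j\rho_j$, then whatever the value of $\Gamma$,
$$\frac1n\sum_{t<n}\mathbb E\min_{a}\Big\|\mu_t-\sum_ja_j\rho_j\Big\|_{\rm TV}^2\le\frac{CKB^{12}\log^{25}(Mn)}{n},$$
where the minimum is over probability vectors $a$.

*Proof.* See the Appendix.

Part a allows arbitrarily small weights. Part b gives polylogarithmic dependence on the accuracy. Part c says that without overlap the sampler still equilibrates within the pieces, although their weights may be wrong.

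**Theorem 3.** If $\pi$ has a regular cover with positive gap and $g\in L^2(\pi)$, then
$$n^{-1/2}\sum_{t<n}\{g(Z_t)-\mathbb E_\pi[g]\}\Rightarrow\mathrm N(0,\operatorname{var}_\pi g).$$

*Proof.* See the Appendix.

This is the variance of independent sampling. Note, however, that $n$ counts tours and not density evaluations.

## 3. SELF-TUNING MCMC SAMPLERS

### 3.1 A Self-Tuned Poincaré Inequality

For integrable $f\ge0$ and bounded $\psi$, define the energy of contractions toward $y$ by
$$D^f_y(\psi)=\int_0^{1/2}\!\!\int\min\{f(x),(1-\xi)^mf(T_{y,\xi}x)\}\,\{\psi(T_{y,\xi}x)-\psi(x)\}^2\,dx\,d\xi.$$
This is nondecreasing and homogeneous of degree one in $f$.

**Theorem 4.** Let $\rho$ be $B$-regular, and let $\mu=\psi^2\rho$ be a probability density with $0\le\psi\le\sqrt{M'}$. Then for every $u\ge1$,
$$\operatorname{var}_\rho\psi\le C(Bu^2)^{12}\Big\{\int D^\rho_y(\psi)\,\mu(dy)+M'e^{-u}\Big\}.\tag{3}$$

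*Proof.* See the Appendix.

Inequality (3) is not a spectral gap bound. If $\mu$ lies close to a hyperplane, the kernel with centers drawn from $\mu$ can mix extremely slowly. The inequality concerns only the function $\psi=\sqrt{\mu/\rho}$, and that is the only function the entropy argument needs.

The proof takes a simplex of centers whose neighborhood contains much of $\mu$. If the simplex is comparable in shape to $\rho$, contractions toward its vertices control the gradient of a smoothed version of $\psi$. If it is much thinner than $\rho$ in some direction, the same contractions control shifts of that neighborhood onto many disjoint copies. These cannot all have large probability, so the energy must be large.

Summing entropy losses to obtain approximate stationarity is a known device (Balasubramanian, Chewi, Erdogdu, Salim, and Zhang 2022; Liu, Mohanty, Raghavendra, Rajaraman, and Wu 2024). Diffusions preconditioned by the covariance of their own law were studied by Garbuno-Inigo, Hoffmann, Li, and Stuart (2020). What (3) adds is a bound that requires no lower bound on that covariance and applies to an implementable move.

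### 3.2 The Ensemble Sampler

The argument also applies when the centers are other members of a population. Start $N\ge2$ walkers independently from $\nu$. At each step choose an ordered pair $i\ne k$ uniformly, and update walker $i$ by $P_y$, with $y$ the position of walker $k$. This is the lazy, random-scan form of the sampler of Goodman and Weare (2010). Let $X_i^t$ denote walker $i$ after $t$ steps.

**Theorem 5.** Suppose that $\pi$ has a $B$-regular cover with $K$ pieces and gap $\Gamma>0$. Put $\Lambda=B\log^2(8BnM^N)$. For every measurable $g$ with values in $[0,1]$,
$$\mathbb E\Big[\Big(\frac1{nN}\sum_{t<n}\sum_{i=1}^Ng(X_i^t)-\mathbb E_\pi[g]\Big)^2\Big]\le\frac{CK}{\Gamma}\Big(\frac mN+\frac{N^4\Lambda^{11}\log M}{n}\Big).$$

*Proof.* See the Appendix.

Thus $O(Km/(\Gamma\varepsilon^2))$ walkers and polynomially many steps give root mean squared error $\varepsilon$. For these targets, the number of replicas need grow only linearly with the dimension when $K$, $\Gamma$, and $\varepsilon$ are fixed.

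## 4. EXAMPLES

### 4.1 Regular Densities

**4.1.1 Example 1: Log-concave densities.** A log-concave density with identity covariance has Poincaré constant at most $Cm$ (Kannan, Lovász, and Simonovits 1995; Bobkov 1999). This gives condition a.

For condition b, take the upper semicontinuous version of $\rho$, with maximum $\rho^*$ at $x^*$. Integrating $\rho((x+x^*)/2)\ge\sqrt{\rho(x)\rho^*}$ gives $\mathbb E_\rho\sqrt{\rho^*/\rho}\le2^m$. Let $\ell=2u+2m\log2$. By Markov's inequality, the convex set $G_u=\{\rho\ge e^{-\ell}\rho^*\}$ has probability at least $1-e^{-u}$. For $x,y\in G_u$,
$$\rho(T_{y,\xi}x)\ge\rho(x)^{1-\xi}\rho(y)^\xi\ge e^{-\ell\xi}\rho(x).$$
Because $(1-\xi)^m\ge e^{-2m\xi}$, the density is $Cm$-regular.

**4.1.2 Example 2: Smooth densities.** Suppose that in some affine coordinates $\rho=e^{-U}$, where $U$ is twice continuously differentiable, $\|\nabla^2U\|\le b_1$, and $\rho$ has Poincaré constant at most $b_2$. No convexity is assumed. Place the origin at the mean.

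Integration by parts gives $\mathbb E[\nabla U]=0$, $\mathbb E[X\nabla U^{\mathsf T}]=I$, and $\mathbb E[\nabla U\nabla U^{\mathsf T}]\preceq b_1I$. The Cauchy–Schwarz and Poincaré inequalities then give $I/b_1\preceq\Sigma\preceq b_2I$. Hence condition a holds with constant $b_1b_2\ge1$.

Under a Poincaré inequality, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $Ce^{-ct/\sqrt{b_2}}$ (Gromov and Milman 1983). We may therefore take $G_u$ to be the centered ball of radius $R=C\sqrt{b_2}(\sqrt m+u)$. On this ball,
$$|\nabla U(x)|=|\nabla U(x)-\mathbb E\nabla U|\le2b_1R,$$
so $|U(T_{y,\xi}x)-U(x)|\le4b_1R^2\xi$. Thus $\rho$ is $Cmb_1b_2$-regular.

### 4.2 Targets With Many Shapes

The gap can be bounded by a standard decomposition argument (compare Madras and Randall 2002). Suppose that $\pi\le J\sum_jw_j\rho_j$. Join $i$ to $j$ when $\int\min(w_i\rho_i,w_j\rho_j)\ge\eta$, where $0<\eta\le1$. If this graph is connected, then
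$$\Gamma\ge\eta/(5JK).\tag{4}$$
To see this, put $c_j=\mathbb E_{\rho_j}\psi$ and $v_j=w_j\operatorname{var}_{\rho_j}\psi$. On an edge, $\eta(c_i-c_j)^2\le2v_i+2v_j$. Following a simple path gives $(c_j-c_1)^2\le(4K/\eta)\sum_iv_i$. Now use $\operatorname{var}_\pi\psi\le J\sum_j\{v_j+w_j(c_j-c_1)^2\}$.

**4.2.1 Example 3: Unions of convex bodies.** Let $\pi$ be uniform on a union $E=E_1\cup\cdots\cup E_K$ of convex bodies. Suppose that the pairs with $\operatorname{vol}(E_i\cap E_j)\ge\eta\operatorname{vol}(E)$ form a connected graph. We are given a membership test for $E$ alone, and a ball of radius $r$ inside $E$. Assume that $E$ lies in some ball of radius $R$.

Take $w_j\rho_j=1_{E_j}/(K\operatorname{vol}E)$, and let $\nu$ be uniform on the given ball. Then
$$B=Cm,\qquad w\ge\eta/K,\qquad\Gamma\ge\eta/(5K^3),\qquad\log M\le1+m\log(R/r).$$
By Theorem 2b and Pinsker's inequality, we obtain a point within total variation distance $\varepsilon$ of uniform using
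$$\operatorname{poly}\{m,\ K,\ 1/\eta,\ \log(R/r),\ \log(1/\varepsilon)\}$$
membership tests and arithmetic operations.

**4.2.2 Example 4: A funnel.** We consider an anisotropic version of the funnel of Neal (2003). Let $m,H\ge2$ be integers, and let $A$ be an unknown symmetric matrix of order $m-1$ and operator norm 1. The target is the law of $(z,x)$, where
$$z\sim\mathrm U[-H,H],\qquad x\mid z\sim\mathrm N_{m-1}(0,e^{2zA}).$$

For integers $|j|<H$, let $\rho_j$ be $\pi$ conditioned on $|z-j|\le1$, and let $w_j=1/(2H)$. Then (4) applies with $J=2$ and $\eta=1/(4H)$, giving $\Gamma\ge1/(80H^2)$. Each $\rho_j$ is an affine image of $\rho_0$, so it suffices to check that $\rho_0$ is $Cm$-regular.

For condition b, take $G_u=[-1,1]\times\{|x|^2\le C(m+u)\}$. Along any segment in this set, parameterized by $[0,1]$, the derivative of $\log\rho_0$ is at most $C(m+u)$ in absolute value.

For condition a, the Gaussian Poincaré inequality gives $\operatorname{var}(\psi\mid z)\le e^2\mathbb E[|\nabla_x\psi|^2\mid z]$. Also,
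$$\frac d{dz}\mathbb E[\psi\mid z]=\mathbb E[\partial_z\psi\mid z]+\operatorname{cov}(\psi,\partial_z\log\rho_0\mid z),$$
and $\partial_z\log\rho_0$ has conditional variance $2\operatorname{tr}A^2\le2m$. The Poincaré inequality on $[-1,1]$ now gives $\operatorname{var}_{\rho_0}\psi\le Cm\,\mathbb E|\nabla\psi|^2$. Finally, $\Sigma\succeq I/3$.

If $\nu$ is uniform on the unit ball, then $\log M=O(m\log m+\log H)$. The cost of the adaptive sampler is therefore polynomial in $m$, $H$, and $\log(1/\varepsilon)$.

In contrast, *every* random-walk Metropolis kernel with a fixed Gaussian proposal has spectral gap at most $Ce^{-H/2}$. Let $x_1$ be the coordinate along an eigenvector of $A$ with eigenvalue $\pm1$, and let $s$ be the standard deviation of its proposed increment. If $s\le1$, the test function $x_1$ bounds the gap by $H/\sinh(2H)$. If $s>1$, consider the set $\{|x_1|\le e^{-H/2}\}$. Both it and its complement have probability at least $1/7$, but a proposal enters it with probability at most $e^{-H/2}$. So no choice of a single proposal covariance can succeed here.

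## 5. DISCUSSION

Regeneration was introduced into adaptive MCMC to make adaptation harmless. In our scheme it also makes progress measurable. Given the past, every move preserves $\pi$, so relative entropy cannot increase. Theorem 4 shows that it keeps decreasing until each piece is close to equilibrium. No covariance is estimated and no component is identified.

There are three main limitations. First, the exponents are large, and the bounds are not a guide to run lengths. For a single log-concave density, specialized algorithms have much better guarantees.

Second, the bounds are useful only when a cover with moderate $K$ and $1/\Gamma$ exists. Models with many independently varying scales may need exponentially many pieces. Some restriction on separated modes is unavoidable, because finding them can take exponentially many evaluations (Ge et al. 2018).

Third, our regenerations are restarts. The tours are not those of a stationary chain, and their sums lack the exact centering used by Gilks et al. (1998). We use only their final states, whose bias is controlled by Theorem 2. We do not know whether a single trajectory that adapts without restarting enjoys the same guarantees.

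## APPENDIX: PROOFS

We begin with three lemmas and Theorem 4, on which the other theorems rest. We repeatedly use the following consequence of the Cauchy–Schwarz inequality. If $\rho$ and $\psi^2\rho$ are probability densities and $\psi\ge0$, then
$$\|\psi^2\rho-\rho\|_{\rm TV}^2\le1-(\mathbb E_\rho\psi)^2=\operatorname{var}_\rho\psi.\tag{A.1}$$

**Lemma A.1.** Let $S$ be reversible for a probability measure $\Pi$, let $P=(I+S)/2$, and let $\varphi$ be a bounded probability density with respect to $\Pi$. With $h(t)=t\log t$,
$$\mathbb E_\Pi h(\varphi)-\mathbb E_\Pi h(P\varphi)\ge\frac14\iint\Pi(dx)S(x,dx')\big\{\sqrt{\varphi(x')}-\sqrt{\varphi(x)}\big\}^2.$$

*Proof.* Jensen's inequality gives $h(P\varphi(x))\le\int S(x,dx')\,h(\{\varphi(x)+\varphi(x')\}/2)$. Integrate, use the symmetry of $\Pi(dx)S(x,dx')$, and apply
$$\frac{h(a)+h(b)}2-h\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}4.$$
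The first inequality here follows from $h(1+t)+h(1-t)\ge t^2$ for $|t|\le1$. ∎

Keeping only the stretch proposals with $r=1-\xi\le1$ gives
$$\iint\pi(dx)S_y(x,dx')\{\psi(x')-\psi(x)\}^2\ge\tfrac12D^\pi_y(\psi).\tag{A.2}$$

For affinely independent points $y_0,\ldots,y_m$, let $\beta(x)\in\mathbb R^{m+1}$ be the barycentric coordinates of $x$, so that $x=\sum\beta_i(x)y_i$ and $\sum\beta_i(x)=1$. We call $Q=\{x:|\beta(x)|_\infty\le1\}$ the *cell* of the simplex.

**Lemma A.2.** Let $\rho$ be $B$-regular and $e^u\ge8B$. Put $G=G_u$ and $\Lambda=Bu^2$. Let $y_0,\ldots,y_m\in G$ be affinely independent, with cell $Q$. Let $\psi\ge0$ be bounded and measurable, and put $\mathcal D=\sum_iD^\rho_{y_i}(\psi)$. For every integer $L\ge1$, with $\kappa=CL^2\Lambda^{11}\ge1$, at least one of the following holds:
$$\operatorname{var}_\rho\psi\le\kappa\,(\mathcal D+e^{-u}\sup\psi^2),\tag{A.3}$$
$$\int_{Q\cap G}\psi^2\rho\le\frac4L\int\psi^2\rho+\kappa\mathcal D.\tag{A.4}$$

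*Proof.* Write $\|F\|^2=\int_GF^2\rho$, and note that $m\le B\le\Lambda$. For $y\in G$ and $0\le\xi\le1/2$, the map $T_{y,\xi}$ sends $G$ into itself. Condition b and a change of variables give, for measurable $E\subset G$,
$$\int_E(F\circ T_{y,\xi})^2\rho\le e^{\Lambda\xi}\int_{T_{y,\xi}E}F^2\rho.\tag{A.5}$$
Condition b also gives
$$\int_0^{1/(2\Lambda)}\|\psi\circ T_{y,\xi}-\psi\|^2\,d\xi\le e^{1/2}D^\rho_y(\psi).\tag{A.6}$$

*Step 1: Combining contractions.* For $a\in\mathbb R^{m+1}$, put $s(a)=\sum a_i$ and
$$T_ax=(1-s(a))x+\sum_ia_iy_i.$$
Let $\delta=1/\{4(m+1)\Lambda\}$. If $a\in[0,\delta]^{m+1}$, then $T_a=T_0\circ\cdots\circ T_m$, where
$$T_i=T_{y_i,\xi_i},\qquad\xi_i=\frac{a_i}{1-\sum_{k<i}a_k}\le2\delta.$$
In particular, $\Lambda\sum\xi_i\le1/2$. The telescoping identity
$$\psi\circ T_a-\psi=\sum_i(\psi\circ T_i-\psi)\circ T_{i+1}\circ\cdots\circ T_m$$
and (A.5) give
$$\|\psi\circ T_a-\psi\|^2\le(m+1)e^{1/2}\sum_i\|\psi\circ T_i-\psi\|^2.$$
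Now let the $a_i$ be independent, each with density at most $2/\delta$ on $[0,\delta]$. Given the earlier coordinates, $\xi_i$ has density at most $2/\delta$. By (A.6),
$$\mathbb E\|\psi\circ T_a-\psi\|^2\le C(m+1)\delta^{-1}\mathcal D\le C\Lambda^3\mathcal D.\tag{A.7}$$

Put $R=6L\Lambda$. We distinguish two cases.

*Step 2: The case $|\beta(z)|_\infty\le R$ for all $z\in G$.* We first bound $\sigma_i^2=\operatorname{var}_\rho\beta_i$. The function $F=(|\beta_i|-R)_+$ vanishes with probability at least $1-e^{-u}$. Condition a gives $\operatorname{var}_\rho F\le B\sigma_i^2e^{-u}\le\sigma_i^2/8$, and Cauchy–Schwarz gives $(\mathbb E_\rho F)^2\le\mathbb E_\rho[F^2]/8$. Thus $\mathbb E_\rho[F^2]\le\sigma_i^2/7$. It follows that $\sigma_i\le R+\sigma_i/\sqrt7$, so $\sigma_i\le2R$.

Let the $a_i$ be independent with density $30t^2(\delta-t)^2/\delta^5$ on $[0,\delta]$. This density is continuously differentiable on $\mathbb R$, is at most $2/\delta$, and has Fisher information $40/\delta^2$. Let $p$ be the joint density, and put
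$$\bar\psi(x)=\mathbb E\,\psi(T_ax),\qquad q(x)=\mathbb E\{\psi(T_ax)-\psi(x)\}^2.$$

Given $v\in\mathbb R^m$, let $d=\beta(x+v)-\beta(x)$. This vector does not depend on $x$, and $s(d)=0$. We have
$$T_a(x+\tau v)=T_{a+\tau(1-s(a))d}\,x.$$
The map $a\mapsto a+\tau(1-s(a))d$ preserves $s$ and has determinant 1. Hence
$$\bar\psi(x+\tau v)=\int\psi(T_ax)\,p\big(a-\tau(1-s(a))d\big)\,da,$$
and so
$$\partial_v\bar\psi(x)=-\int\{\psi(T_ax)-\psi(x)\}(1-s(a))\,d^{\mathsf T}\nabla p(a)\,da.$$
Subtracting $\psi(x)$ is allowed because the derivative vanishes for constant functions. The coordinates of $\nabla\log p(a)$ are independent with mean zero, so Cauchy–Schwarz gives
$$|\partial_v\bar\psi(x)|^2\le40\delta^{-2}|d|^2q(x).$$
In particular, $\bar\psi$ is Lipschitz. Averaging over $v=X-\mathbb EX$ with $X\sim\rho$ gives, almost everywhere,
$$\nabla\bar\psi^{\mathsf T}\Sigma\nabla\bar\psi\le40\delta^{-2}\Big(\sum_i\sigma_i^2\Big)q\le160(m+1)R^2\delta^{-2}q.$$
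Because $(\psi-\bar\psi)^2\le q$, condition a yields
$$\operatorname{var}_\rho\psi\le2\mathbb E_\rho q+2\operatorname{var}_\rho\bar\psi\le CL^2\Lambda^8\,\mathbb E_\rho q.$$
By (A.7), $\mathbb E_\rho q\le C\Lambda^3\mathcal D+e^{-u}\sup\psi^2$. This proves (A.3).

*Step 3: The case $b=|\beta(z)|_\infty>R$ for some $z\in G$.* We first control small contractions toward $z$. Put $\delta'=\delta/\{4(m+1)\}$, and let $U=T_{z,\tau}$ with $0<\tau\le\delta'/b$. Then
$$T_a\circ U=T_{a'},\qquad a'=a+(1-s(a))\tau\beta(z).$$
Take $a$ uniform on $[\delta',\delta-\delta']^{m+1}$. Its density is at most twice the uniform density on $[0,\delta]^{m+1}$. The vector $a'$ lies in the latter cube, and $a\mapsto a'$ has determinant $1-\tau\ge1/2$. So the density of $a'$ is at most four times that uniform density. Apply (A.5), and (A.7) for the uniform law, to
$$\psi\circ U-\psi=(\psi-\psi\circ T_a)\circ U+(\psi\circ T_{a'}-\psi).$$
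This gives
$$\|\psi\circ U-\psi\|^2\le C\Lambda^3\mathcal D.\tag{A.8}$$

For $l=1,\ldots,L$, let $\xi=3l/b\le1/(2\Lambda)$ and $U_l=T_{z,\xi}$. Put $k=\lceil6l/\delta'\rceil\le CL\Lambda^3$. Then $U_l$ is the $k$th iterate of $T_{z,\tau}$, where
$$\tau=1-(1-\xi)^{1/k}\le2\xi/k\le\delta'/b.$$
Telescoping with (A.5) and (A.8) gives
$$\|\psi\circ U_l-\psi\|^2\le CL^2\Lambda^9\mathcal D.$$
A further application of (A.5) yields
$$\int_{Q\cap G}\psi^2\rho\le2e^{1/2}\int_{U_l(Q\cap G)}\psi^2\rho+CL^2\Lambda^9\mathcal D.$$
Choose $i$ with $|\beta_i(z)|=b$. On $U_lQ$ we have $|\beta_i|\in[3l-1,3l+1]$, so these $L$ sets are disjoint. Averaging over $l$ proves (A.4). ∎

For a finite set $Y$, let $Q_G(Y)$ be the cell of the simplex of largest volume with vertices in $Y\cap G$. Set $Q_G(Y)=\emptyset$ if there are fewer than $m+1$ such points. This use of maximal volume is the classical construction of an Auerbach basis, or barycentric spanner (Awerbuch and Kleinberg 2008).

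**Lemma A.3.** If $X_1,\ldots,X_N$ are exchangeable and have a joint density, then
$$\Pr[X_1\in G\setminus Q_G(X_2,\ldots,X_N)]\le(m+1)/N.$$

*Proof.* Almost surely, all simplices formed from the points have distinct positive volumes. By exchangeability, it suffices to show that at most $m+1$ points lie in $G$ but outside the cell formed from the others.

This is clear if at most $m+1$ points lie in $G$. Otherwise, take the largest simplex among all points in $G$. If $X_i\in G$ is not one of its vertices, it remains the largest when $X_i$ is removed. Replacing vertex $k$ by $X_i$ multiplies its volume by $|\beta_k(X_i)|$, which is therefore at most 1. So $X_i$ lies in its cell. ∎

### Proof of Theorem 4

If $e^u<8BM'$, then (3) is trivial, because $\operatorname{var}_\rho\psi\le1$. Otherwise $\mu(G^c)\le1/8$ for $G=G_u$, and Lemma A.2 applies because $M'\ge1$.

Put $\bar D=\int D^\rho_y(\psi)\mu(dy)$ and $N=8(m+1)$. Draw $X_2,\ldots,X_N$ independently from $\mu$, and let $Q=Q_G(X_2,\ldots,X_N)$. Lemma A.3 gives $\mathbb E\mu(G\setminus Q)\le1/8$. By Markov's inequality, with probability at least $1-1/2-1/3$,
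$$\mu(G\setminus Q)\le1/4\qquad\text{and}\qquad\sum_kD^\rho_{X_k}(\psi)\le3N\bar D.$$
Fix such a configuration. Then $\mu(Q\cap G)\ge5/8$, so $Q$ is the cell of a simplex, and its vertices satisfy $\mathcal D\le3N\bar D$.

Apply Lemma A.2 with $L=8$. If (A.3) holds, then (3) follows from $N\le16\Lambda$. If (A.4) holds, then $5/8\le1/2+3\kappa N\bar D$. Hence $\operatorname{var}_\rho\psi\le1\le24\kappa N\bar D$, and (3) again follows. ∎

### Two Consequences for the Adaptive Sampler

Write $\mu_n=\psi_n^2\pi$ with $\psi_n\ge0$, and put
$$V_n=\operatorname{var}_\pi\psi_n,\qquad\mathcal E_n=\int D^\pi_y(\psi_n)\,\mu_n(dy).$$
By (1) and reversibility, $\psi_{n+1}^2=P_{Z_n}\psi_n^2$. Thus $\psi_n^2\le M$ for all $n$. By Jensen's inequality $\mathbb E_\pi\psi_n$ is nondecreasing, so $V_n$ is nonincreasing.

Because $Z_n$ has conditional law $\mu_n$, Lemma A.1 and (A.2) give
$$\mathbb E[\mathrm{KL}(\mu_{n+1})\mid\mathcal F_n]\le\mathrm{KL}(\mu_n)-\mathcal E_n/8,\qquad\sum_{n\ge0}\mathbb E\,\mathcal E_n\le8\log M.\tag{A.9}$$

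Next let $\rho$ be $B$-regular with $f=w\rho\le\pi$. Put $a=\int\psi_n^2f$ and $v=w\operatorname{var}_\rho\psi_n$, so that $v\le a$. If $a>0$, apply Theorem 4 to $\psi_n\sqrt{w/a}$ with $M'=M/a$, and multiply by $a^2$. Using $wD^\rho_y=D^f_y\le D^\pi_y$, we obtain, with $\Lambda=Bu^2$,
$$v^2\le av\le C\Lambda^{12}\Big\{\int D^\pi_y(\psi_n)\,\psi_n^2(y)f(y)\,dy+aMe^{-u}\Big\}.\tag{A.10}$$
This also holds when $a=0$.

### Proof of Theorem 1

By (A.9), $\mathcal E_n\to0$ almost surely. Fix such an outcome. On any closed ball in the given open set, $\pi$ dominates a multiple of the uniform density, which is regular by Example 1. For this piece, (A.10) gives $v^2\le C\Lambda^{12}(\mathcal E_n+Me^{-u})$.

Let $n\to\infty$ and then $u\to\infty$. We find that $\psi_n$, minus its average over the ball, tends to zero in $L^2$ of the ball. The averages over two balls with overlapping interiors therefore differ by $o(1)$. By connectedness, there are constants $c_n\in[0,\sqrt M]$ such that $\psi_n-c_n\to0$ in $\pi$-measure. Boundedness gives $V_n\to0$, and (A.1) gives convergence in total variation.

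Because $\mu_n\le M\pi$, it follows that $\mathbb E_{\mu_n}[g]\to\mathbb E_\pi[g]$. The martingale differences $g(Z_n)-\mathbb E_{\mu_n}[g]$ have second moments at most $M\mathbb E_\pi[g^2]$, so their averages tend to zero almost surely. ∎

### Proof of Theorem 2

Let $a_j$ and $v_j$ be the quantities in (A.10) for piece $j$ at time $n$. Summing over $j$ and using $\sum w_j\rho_j\le\pi$ gives
$$\sum_ja_jv_j\le C\Lambda^{12}(\mathcal E_n+Me^{-u}).\tag{A.11}$$
By (2) and Cauchy–Schwarz,
$$\sum_ja_jv_j\ge\sum_jv_j^2\ge\Gamma^2V_n^2/K.\tag{A.12}$$

*Part a.* Take $u=\log(Mn)$, and average (A.11) and (A.12) over times $0,\ldots,n-1$. By (A.9) and the monotonicity of $V_t$,
$$\mathbb E\,V_n^2\le\frac{CK\Lambda^{12}}{\Gamma^2}\cdot\frac{8\log M+1}{n}.$$
Now apply (A.1).

*Part b.* We claim that
$$\sum_ja_jv_j\ge\Gamma^2w^2V_n/16.$$
If $V_n\ge w/16$, this follows from (A.12) and $K\le1/w$. Otherwise, the triangle inequality in $L^2(w_j\rho_j)$ gives
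$$\sqrt{a_j}\ge\sqrt{w_j(1-V_n)}-\sqrt{V_n}\ge\sqrt{w_j}/2,$$
and the claim follows from (2).

For $0\le t\le M$ we have $t\log t-t+1\le C(\log M)(\sqrt t-1)^2$. Because $\mathbb E_\pi(\psi_n-1)^2\le2V_n$, this gives $\mathrm{KL}(\mu_n)\le CV_n\log M$. Combining the claim with (A.9) and (A.11),
$$\mathbb E\,\mathrm{KL}(\mu_{n+1})\le(1-\theta)\,\mathbb E\,\mathrm{KL}(\mu_n)+Me^{-u},\qquad\theta=\frac{c\,\Gamma^2w^2}{\Lambda^{12}\log M}.$$
Therefore
$$\mathbb E\,\mathrm{KL}(\mu_n)\le e^{-\theta n}\log M+Me^{-u}/\theta.$$
Put $\ell=\log\{MB/(\Gamma w\varepsilon)\}$, and take $u$ to be a sufficiently large absolute multiple of $\ell$. The second term is then at most $\varepsilon/2$. The first is at most $\varepsilon/2$ for $n\ge3\ell/\theta$, which gives the stated bound.

*Part c.* Here the $a_j$ sum to 1, and $\mu_n=\sum_j\psi_n^2w_j\rho_j$. Applying (A.1) to each normalized summand gives
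$$\Big\|\mu_n-\sum_ja_j\rho_j\Big\|_{\rm TV}^2\le\Big(\sum_j\sqrt{a_jv_j}\Big)^2\le K\sum_ja_jv_j.$$
Average (A.11) as in part a. ∎

### Proof of Theorem 3

By Theorem 2b, $\mathbb E\,\mathrm{KL}(\mu_n)$ decreases faster than any power of $n$. By the Cauchy–Schwarz and Pinsker inequalities,
$$|\mathbb E_{\mu_n}[g]-\mathbb E_\pi[g]|^2\le M\,\mathbb E_\pi[g^2]\sqrt{2\,\mathrm{KL}(\mu_n)}.$$
These biases are therefore almost surely summable. Also, $\mu_n\to\pi$ in total variation almost surely.

The bound $\mu_n\le M\pi$ now shows that the conditional variances of $g(Z_n)-\mathbb E_{\mu_n}[g]$ converge to $\operatorname{var}_\pi g$. It also gives the conditional Lindeberg condition. The martingale central limit theorem completes the proof. ∎

### Proof of Theorem 5

Let $\Psi_t^2$ be the density of the ensemble at time $t$ with respect to $\pi^{\otimes N}$, with $\Psi_t\ge0$. It is symmetric and at most $M^N$. For $\mathbf y=(y_2,\ldots,y_N)$, put
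$$\psi_{\mathbf y}=\Psi_t(\cdot,\mathbf y),\qquad\mathcal D_t(\mathbf y)=\sum_{k=2}^ND^\pi_{y_k}(\psi_{\mathbf y}).$$
Write $\langle\cdot\rangle$ for integration over $\mathbf y$ against $\pi^{\otimes(N-1)}$. By Lemma A.1, (A.2), and symmetry, step $t$ reduces the relative entropy of the ensemble by at least $\langle\mathcal D_t\rangle/(8N)$. Hence
$$\sum_t\langle\mathcal D_t\rangle\le8N^2\log M.\tag{A.13}$$

Take $u=\log(8BnM^N)$ and $L=N$, so that $\kappa=CN^2\Lambda^{11}$. Let $G^j$ be the set $G_u$ for $\rho_j$, and let $Q^j=Q_{G^j}(\mathbf y)$. For almost every $\mathbf y$,
$$w_j\operatorname{var}_{\rho_j}\psi_{\mathbf y}\le\frac4N\int\psi_{\mathbf y}^2w_j\rho_j+\int_{G^j\setminus Q^j}\psi_{\mathbf y}^2\pi+\kappa\mathcal D_t(\mathbf y)+\kappa w_jM^Ne^{-u}.\tag{A.14}$$
If (A.3) holds, this is immediate. Otherwise, bound the variance by the second moment, and split the integral over $Q^j\cap G^j$, $G^j\setminus Q^j$, and the complement of $G^j$. The first part is empty or is bounded by (A.4).

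By Lemma A.3, the second term on the right of (A.14) integrates to at most $(m+1)/N$. Put $W_t=\langle\operatorname{var}_\pi\psi_{\mathbf y}\rangle\le1$. Summing (A.14) over $j$ and using (2) and (A.13),
$$\frac1n\sum_{t<n}W_t\le\frac{CK}\Gamma\Big(\frac mN+\frac{N^4\Lambda^{11}\log M}n\Big).\tag{A.15}$$

Fix $t$, and put $g_i=g(X_i^t)-\mathbb E_\pi[g]$ and $\bar g_t=N^{-1}\sum_ig_i$. Applying (A.1) to the conditional law of $X_1^t$ gives
$$\mathbb E\big[\mathbb E(g_1\mid X_2^t,\ldots,X_N^t)^2\big]\le W_t.$$
The variable $\bar g_t-g_1/N$ depends only on the other walkers. By exchangeability and Cauchy–Schwarz,
$$\mathbb E[\bar g_t^2]=\mathbb E[g_1\bar g_t]\le\frac1N+\sqrt{W_t}\Big(\sqrt{\mathbb E[\bar g_t^2]}+\frac1N\Big).$$
Thus $\mathbb E[\bar g_t^2]\le4/N+W_t$. Jensen's inequality over time and (A.15) finish the proof. ∎
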